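\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rgd}{\rho_{\mathrm{GD}}}
\newcommand{\rtm}{\rho_{\mathrm{TM}}}

\title{Optimal Rates for Linear First-Order Algorithms\\ From the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lessard and Seiler determined the best convergence rate that an integral quadratic constraint can certify for a linear first-order algorithm with arbitrary finite memory. The answer is the rate of gradient descent for the sector constraint, and the rate of the triple momentum method for the off-by-one constraint. Their argument, which is numerical in the second case, and the later analytic proofs use robust control synthesis or complex interpolation. We obtain both lower bounds by evaluating the certificate at one state and two inputs and applying the triangle inequality. For each causal Zames--Falb multiplier of finite length, the same argument gives a bound that depends only on the sum of the coefficients, and an explicit algorithm shows that this bound is sharp.
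\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods for minimizing a differentiable function $f$ on $\R^d$ are linear recursions driven by the gradient. A familiar family is
\begin{equation}\label{eq:family}
x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\nabla f(y_k),\qquad y_k=x_k+\nu(x_k-x_{k-1}).
\end{equation}
Fix $0<m<L$, place the minimizer of $f$ at the origin, and define
\[
\rgd:=\frac{L-m}{L+m},\qquad \rtm:=1-\sqrt{m/L}.
\]
\emph{Gradient descent} has $\beta=\nu=0$. With $\alpha=\frac{2}{L+m}$ it converges at rate $\rgd$ whenever the gradient is \emph{sector-bounded}, meaning that $(\nabla f(y)-my)^\tp(Ly-\nabla f(y))\ge0$ for all $y$. If $f$ is $m$-strongly convex and $\nabla f$ is $L$-Lipschitz, the smaller rate $\rtm$ is achieved by the \emph{triple momentum method}~\cite{tmm}, which is~\eqref{eq:family} with
\begin{equation}\label{eq:tmm}
\alpha=\frac{1+r}{L},\qquad \beta=\frac{r^2}{2-r},\qquad \nu=\frac{r^2}{(1+r)(2-r)},\qquad r=\rtm.
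\end{equation}

Such rates can be certified by describing $\nabla f$ with an integral quadratic constraint (IQC) and solving a linear matrix inequality (LMI)~\cite{lrp}. Lessard and Seiler~\cite{ls} asked whether more memory could lead to a better certificate. Using the matrix elimination and completion lemmas, they showed that no linear time-invariant algorithm improves on $\rgd$ under the sector IQC. For a fixed causal Zames--Falb IQC they reduced the question to three coupled LMIs, and for the off-by-one IQC they found the threshold $\rtm$ numerically.

Analytic treatments came later. Scherer and Ebenbauer~\cite{se} derived explicit optimal rates for Zames--Falb multipliers through the Youla parameterization; see also~\cite{seh}. Wu, Chen, Jovanovi\'c and Georgiou~\cite[\S6]{wu} recovered $\rgd$ from the circle criterion and Nevanlinna--Pick interpolation, a tool also used for quadratics in~\cite{ups}. Outside the IQC framework, Drori and Taylor~\cite{dt} proved that $\rtm$ cannot be beaten by black-box methods in high dimension.

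\paragraph{Main contributions.}
The optimal rates are therefore known, and our contribution is a short proof. An algorithm with an integrator has a nonzero state that stays at rest when the gradient is zero. At that state there are two gradient values for which the IQC term vanishes, so a certificate must contract the state under both. The triangle inequality limits how much it can do so. The memory of the multiplier has only one effect on this argument, which is to replace $L$ by a constant $L_h$. We use no elimination, controller parameterization, frequency-domain inequality, or complex analysis.

Sections~\ref{sec:prelim} and~\ref{sec:algo} give the tools and the model. Sections~\ref{sec:sector}, \ref{sec:slope} and~\ref{sec:offby1} treat the sector, Zames--Falb and off-by-one constraints in turn, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

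\paragraph{Notation.}
The Euclidean norm is $|\cdot|$, and $\norm{v}_P:=(v^\tp Pv)^{1/2}$ for $P\succ0$. A subscript $+$ denotes the value at the next step. In $\R^\ell$, we write $\mathbf 1$ for the all-ones vector, $\iota$ for the first unit vector, and $S$ for the shift $(\zeta^1,\dots,\zeta^\ell)\mapsto(0,\zeta^1,\dots,\zeta^{\ell-1})$. Throughout, $0<\rho<1$.

\paragraph{Two steps along a line.}
All of our lower bounds come from the following observation.

\begin{lem}\label{lem:line}
For vectors $v,g$ in a normed space and $\lambda,\mu>0$,
\[
\max\bigl(\norm{v+\lambda g},\,\norm{v+\mu g}\bigr)\ \ge\ \frac{|\mu-\lambda|}{\mu+\lambda}\,\norm v .
\]
\end{lem}
\begin{proof}
Take norms in $(\mu-\lambda)v=\mu(v+\lambda g)-\lambda(v+\mu g)$.
\end{proof}

\paragraph{Quadratic forms.}
Two textbook facts, due to Lyapunov and Finsler, are needed only to show that the bounds are sharp.

\begin{lem}\label{lem:forms}
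(i) If all eigenvalues of $F$ have modulus less than $\rho$, there is a positive definite quadratic form $W$ with $W(F\eta)-\rho^2W(\eta)=-|\eta|^2$.

(ii) If $Q,R$ are quadratic forms, $R\le0$, and $Q$ is negative definite on $\{R=0\}$, then $Q+tR$ is negative definite for some $t>0$.
\end{lem}
\begin{proof}
For (i), take $W(\eta)=\sum_{k\ge0}\rho^{-2k-2}|F^k\eta|^2$. For (ii), note that $R$ is bounded above by a negative constant on the compact part of the unit sphere where $Q\ge0$.
\end{proof}

\section{Algorithms and their certificates}\label{sec:algo}

As in~\cite{ls}, an algorithm acts identically on each coordinate, so we take signals to be scalar. An \emph{algorithm} is a system of any finite order
\begin{equation}\label{eq:alg}
\xi_+=A\xi+Be,\qquad y=C\xi,
\end{equation}
whose input $e$ is the gradient at $y$, and which contains an integrator: $1$ is an eigenvalue of $A$. We call a corresponding eigenvector a \emph{rest state}.

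\paragraph{Multipliers.}
A \emph{multiplier} is a vector $h\in\R^\ell$, with $\ell\ge0$. It is \emph{admissible} for $\rho$ if
\begin{equation}\label{eq:adm}
\sum_{j=1}^\ell\rho^{-2j}|h_j|\le1 .
\end{equation}
Its filter stores the last $\ell$ values of $Ly-e$ and defines a \emph{supply} $s$:
\begin{equation}\label{eq:supply}
\zeta_+=S\zeta+(Ly-e)\iota,\qquad s:=(e-my)(Ly-h^\tp\zeta-e).
\end{equation}
The associated IQC is
\begin{equation}\label{eq:iqc}
\sum_{k=0}^T\rho^{-2k}s_k\ge0\qquad\text{for all }T\ge0 .
\end{equation}
The case $\ell=0$ is the \emph{sector IQC}, which holds term by term for sector-bounded gradients. The case $\ell=1$, $0\le h_1\le\rho^2$ is the \emph{weighted off-by-one IQC}. With $\zeta_0=0$, it holds for every $m$-strongly convex $f$ with $L$-Lipschitz gradient~\cite{lrp}.

\paragraph{Certificates.}
Let $\chi=(\xi,\zeta)$ be the joint state. We say that $h$ \emph{certifies} the rate $\rho$ for~\eqref{eq:alg} if there is $P\succ0$ such that
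\begin{equation}\label{eq:cert}
\norm{\chi_+}_P^2-\rho^2\norm{\chi}_P^2+s\le0\qquad\text{for all }\chi\text{ and }e .
\end{equation}
Summing~\eqref{eq:cert} with weights $\rho^{-2k}$ and using~\eqref{eq:iqc} gives $\norm{\chi_k}_P\le\rho^k\norm{\chi_0}_P$.

\paragraph{Comparison with~\cite{ls}.}
Condition~\eqref{eq:cert} is the LMI of~\cite{ls} before its loop transformation. There the input is $u=\frac{2e-(L+m)y}{L-m}$, the filter stores $\frac{y-u}{2}=\frac{Ly-e}{L-m}$, and the quadratic term equals $\frac{4s}{(L-m)^2}$. These changes of variables and scale do not affect feasibility.

The algorithms of~\cite{ls} have the form $w_+=w+e$, $q_+=A_Kq+B_Kw$, $y=C_Kq+D_Kw$, so they are of type~\eqref{eq:alg}. Conversely, every certified algorithm~\eqref{eq:alg} has this form in suitable coordinates. Indeed, let $p^\tp A=p^\tp$ with $p\ne0$. The input $e=my$ makes $s=0$ and hence drives every state to zero, so $p^\tp\xi$ is not conserved and $p^\tp B\neq0$. Take $w=p^\tp\xi/p^\tp B$, and let $q$ be coordinates for $\xi$ modulo the span of $B$.

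\section{Sector-bounded gradients}\label{sec:sector}

\begin{thm}\label{thm:sector}
If the sector IQC certifies the rate $\rho$ for some algorithm, then $\rho\ge\rgd$. It certifies $\rgd$ for gradient descent with stepsize $\frac2{L+m}$.
\end{thm}

\begin{proof}
Let $v$ be a rest state and $\bar y=Cv$. At this state the supply vanishes for $e=m\bar y$ and for $e=L\bar y$. The next states are $v+mg$ and $v+Lg$, where $g=B\bar y$. By~\eqref{eq:cert} both have norm at most $\rho\norm v_P$, so $\rho\ge\rgd$ by Lemma~\ref{lem:line}.

For gradient descent, $y_+=y-\frac{2e}{L+m}$. With $P=(\frac{L+m}2)^2$ and $\rho=\rgd$, the left side of~\eqref{eq:cert} is
\[
\bigl(\tfrac{L+m}2y-e\bigr)^2-\bigl(\tfrac{L-m}2y\bigr)^2+(e-my)(Ly-e)=0 .\qedhere
\]
\end{proof}

\paragraph{Discussion.}
Like the argument in~\cite{ls}, Theorem~\ref{thm:sector} concerns certificates. Lemma~\ref{lem:line} also bounds the true worst-case rate, by a variant of the classical polynomial argument for quadratics. This is not needed in later sections. A rest state with $Cv=0$ is a nonzero fixed point for every $f$, which rules out convergence of the state, so we may assume $Cv=1$.

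\begin{prop}\label{prop:true}
Start an algorithm at a rest state with $y_0=1$. For each $N$ there is a $C^1$ function $f:\R\to\R$ with sector-bounded derivative for which $|y_N|\ge\frac12\rgd^N$. Thus no rate below $\rgd$ holds with a constant independent of $f$.
\end{prop}

\begin{proof}
Define polynomials $Y_0,\dots,Y_N$ in $\lambda=(\lambda_0,\dots,\lambda_{N-1})$ by
\[
Y_k=1+\sum_{j<k}CA^{k-1-j}B\,\lambda_{i(j)}Y_j ,
\]
where $i(j)$ is the least index with $Y_{i(j)}=Y_j$ as polynomials. By induction, $Y_k$ involves only $\lambda_0,\dots,\lambda_{k-1}$ and is affine in each, because $Y_{i(j)}$ does not involve $\lambda_{i(j)}$. Start from $Y_N(0)=1$ and move the coordinates one at a time from $0$ to $m$ or $L$. By Lemma~\ref{lem:line} in $\R$, we can reach a vertex of $[m,L]^N$ where $|Y_N|\ge\rgd^N$.

Choose a nearby $\lambda\in[m,L]^N$ at which $|Y_N|\ge\frac12\rgd^N$ and distinct polynomials among the $Y_j$ take distinct values. Then there is a continuous $\theta:\R\to[m,L]$ with $\theta(Y_j(\lambda))=\lambda_{i(j)}$ for all $j<N$. The derivative $f'(y)=\theta(y)y$ is sector-bounded and produces $y_k=Y_k(\lambda)$ for $k\le N$.
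\end{proof}

The ratio in Lemma~\ref{lem:line} also appears as the zero-error control capacity of a scalar system with an uncertain gain~\cite{rs}. Optimality of gradient descent on a related function class, in high dimension, is proved in~\cite{gigm}.

\section{Slope-restricted gradients}\label{sec:slope}

Now let $h$ be any multiplier admissible for $\rho$, and put
\[
L_h:=\Bigl(1-\sum_{j}h_j\Bigr)L,\qquad \gamma:=\frac{L_h-m}{L_h+m}.
\]
Since~\eqref{eq:adm} implies $\sum_j|h_j|\le\rho^2$, we have
\begin{equation}\label{eq:Lh}
L_h\ge(1-\rho^2)L>0 .
\end{equation}

\paragraph{The lower bound.}
The proof of Theorem~\ref{thm:sector} applies once the filter is also put at rest.

\begin{thm}\label{thm:lower}
If $h$ certifies the rate $\rho$ for some algorithm, then $\rho\ge|\gamma|$.
\end{thm}

\begin{proof}
Let $\bar\xi$ be a rest state, $\bar y=C\bar\xi$, and $v=(\bar\xi,L\bar y\mathbf 1)\neq0$. At the joint state $v$,
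\[
\chi_+=v+e\,(B,-\iota),\qquad s=(e-m\bar y)(L_h\bar y-e).
\]
The supply vanishes for $e=m\bar y$ and for $e=L_h\bar y$. With $g=\bar y\,(B,-\iota)$, condition~\eqref{eq:cert} says that $v+mg$ and $v+L_hg$ have norm at most $\rho\norm v_P$. Apply Lemma~\ref{lem:line}.
\end{proof}

\paragraph{A matching algorithm.}
Consider the following system with state $\xi=(a,\eta)\in\R\times\R^\ell$, in which $\eta$ is the algorithm's own copy of the filter:
\begin{equation}\label{eq:opt}
y=\frac{2a+h^\tp\eta}{L-m},\qquad a_+=\gamma\,(a+my-e),\qquad \eta_+=S\eta+(Ly-e)\iota .
\end{equation}
It is an algorithm, since $a=\frac{L_h-m}2$, $\eta=L\mathbf 1$ is a rest state with $y=1$.

\begin{thm}\label{thm:upper}
If $\rho>|\gamma|$, then $h$ certifies the rate $\rho$ for~\eqref{eq:opt}. If $\rho=|\gamma|$, then every trajectory of~\eqref{eq:opt} that obeys~\eqref{eq:iqc} satisfies $|\xi_k|=O(\rho^k)$.
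\end{thm}

\begin{proof}
Put $b=e-my-a$ and $\delta=\eta-\zeta$, so that $(a,b,\eta,\delta)$ are linear coordinates for $(\chi,e)$. The formula for $y$ gives $Ly-e=h^\tp\eta+a-b$. With $F=S+\iota h^\tp$, we get
\begin{equation}\label{eq:coords}
a_+=-\gamma b,\qquad \eta_+=F\eta+(a-b)\iota,\qquad \delta_+=S\delta,\qquad s=a^2-b^2+(a+b)h^\tp\delta .
\end{equation}
A nonzero eigenvalue $z$ of the companion matrix $F$ satisfies $\sum_jh_jz^{-j}=1$. For $|z|\ge\rho$, this sum has modulus at most $\rho$ by~\eqref{eq:adm}. Hence all eigenvalues of $F$ have modulus less than $\rho$.

Suppose $\rho>|\gamma|$, and choose $c$ with $c\gamma^2<1<c\rho^2$. Let $W$ and $U$ be the forms that Lemma~\ref{lem:forms}(i) provides for $F$ and for the nilpotent matrix $S$. For $\epsilon,t>0$, define $P\succ0$ by $\norm\chi_P^2=ca^2+\epsilon W(\eta)+tU(\delta)$. By~\eqref{eq:coords}, the left side of~\eqref{eq:cert} equals
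\[
-(c\rho^2-1)a^2-(1-c\gamma^2)b^2+\epsilon\bigl[W(\eta_+)-\rho^2W(\eta)\bigr]+(a+b)h^\tp\delta-t|\delta|^2 .
\]
The bracket is $-|\eta|^2$ when $a=b=0$. By Lemma~\ref{lem:forms}(ii), the first three terms are negative definite in $(a,b,\eta)$ for some $\epsilon>0$. By the same lemma, the whole expression is then negative definite for some $t>0$.

Suppose $\rho=|\gamma|$. For $k\ge\ell$ we have $\delta_k=0$, so $s_k=a_k^2-\rho^{-2}a_{k+1}^2$. The sum in~\eqref{eq:iqc} telescopes and shows that $\rho^{-k}a_k$ is bounded. Thus $a_k$ and $b_k=-a_{k+1}/\gamma$ are $O(\rho^k)$. So is $\eta_k$, by~\eqref{eq:coords} and the bound on the eigenvalues of $F$.
\end{proof}

\paragraph{Discussion.}
If~\eqref{eq:cert} is strict for $(\chi,e)\ne0$, the proof of Theorem~\ref{thm:lower} gives $\rho>|\gamma|$. The certificate just constructed is strict. Therefore some algorithm satisfies the strict LMI \emph{if and only if} $\rho>|\gamma|$. This scalar test answers the synthesis question that~\cite{ls} reduces to three coupled LMIs, and~\eqref{eq:opt} supplies the algorithm. The rule $a_+=-\gamma b$ is the time-domain counterpart of the scaled delay that solves the two-point interpolation problem in~\cite{wu}.

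The lower bound uses nothing about $\norm\cdot_P$ except that it is a norm, and it does not really depend on having a Lyapunov function. The rules $e=my$ and $e=Ly-h^\tp\zeta$ both keep $s=0$. They update $\chi$ by matrices $M_1,M_2$ with $(L_hM_1-mM_2)v=(L_h-m)v$. Expanding the $N$th power of this combination shows that some product of $N$ factors $M_i$ sends $v$ to a vector of norm at least $|\gamma|^N\norm v$. So, starting from the joint state $v$, the IQC itself allows decay as slow as $|\gamma|^N$.

\section{The off-by-one IQC}\label{sec:offby1}

It remains to optimize over the multiplier.

\begin{thm}\label{thm:tm}
If a multiplier admissible for $\rho$, of any length, certifies the rate $\rho$ for some algorithm, then $\rho\ge\rtm$. The off-by-one multiplier $h_1=\rtm^2$ certifies every $\rho>\rtm$ for the triple momentum method. That method converges as $O(\rtm^k)$ whenever this IQC holds at $\rho=\rtm$.
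\end{thm}

\begin{proof}
Theorem~\ref{thm:lower} gives $\rho\ge\gamma$, that is, $(1-\rho)L_h\le(1+\rho)m$. By~\eqref{eq:Lh}, $(1-\rho)^2L\le m$, which is $\rho\ge\rtm$.

Now let $r=\rtm$ and $h_1=r^2$, which is admissible for all $\rho\ge r$. Since $m=(1-r)^2L$ and $L_h=(1-r^2)L$, we have $\gamma=r$. By Theorem~\ref{thm:upper}, the remaining claims hold for~\eqref{eq:opt}, and we only need to identify this algorithm. Writing $z$ for the forward shift and eliminating $a$ and $\eta$ gives
\[
(z-r)\bigl[(L-m)zy-r^2(Ly-e)\bigr]=2rz\,(my-e).
\]
Substituting $m=(1-r)^2L$ yields the transfer function
\[
\frac ye=-\frac{(2+r)z-r^2}{L\,(z-1)\bigl((2-r)z-r^2\bigr)}
=-\alpha\,\frac{(1+\nu)z-\nu}{(z-1)(z-\beta)},
\]
with $\alpha,\beta,\nu$ as in~\eqref{eq:tmm}. This is the transfer function of~\eqref{eq:family}. No pole cancels, so the two second-order realizations differ only by a change of coordinates.
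\end{proof}

The computation in~\cite{ls} ties the multiplier to the rate by setting $h_1=\rho^2$. Then $L_h=(1-\rho^2)L$, and $\rho>|\gamma|$ is equivalent to $(1-\rho)^2L<m<(1+\rho)^2L$. The second inequality always holds, so the threshold is exactly $\rtm$. This proves the formula that was matched numerically there.

\section{Concluding remarks}\label{sec:conclusion}

To an algorithm at rest, a causal multiplier looks like the sector with endpoints $m$ and $L_h$. The best rate it can certify is the gradient descent rate for that sector. Without memory in the multiplier, $L_h=L$ and the rate is $\rgd$. With memory, $L_h$ can fall to $(1-\rho^2)L$ but no further, and the rate is $\rtm$. The order of the algorithm never enters, because the argument follows a single step from a single state. As in~\cite{ls}, we have considered only causal multipliers.

\end{document}
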